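# Distributed Sensing of a Sparse Filter Under an Arbitrary Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sensors that cannot communicate observe the input and the output of an unknown $K$-sparse circular filter of length $N$. They send noiseless linear measurements to a decoder. A few Fourier coefficients determine the filter for almost every source, but not for a source that is silent at those frequencies. We ask how many random measurements are needed to recover the filter exactly, with a prescribed probability, for *every* source that distinguishes $K$-sparse filters. For odd prime $N$, and sensors that have unlimited private randomness but share only $b$ random bits, the answer is $\Theta(\sqrt{KN/2^b}+K\log(N/K))$. The constants depend only on the error probability. When the sensors share no randomness, or unlimited randomness, we also determine the achievable region up to constants. The lower bounds hold for all non-adaptive linear measurements and all decoders.

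## 1. Introduction

Suppose that one sensor records a signal, a second records its image under a filter with $K$ taps, and a central decoder wants the filter. Hormati, Roy, Lu and Vetterli [1, 2] introduced this model. They showed that fixed linear measurements give no savings if all signal pairs must be recovered, and substantial savings if a null set may be lost. In their algorithm both sensors send their first $K+1$ DFT coefficients, and the decoder obtains the filter from the ratios. Their application to binaural localization needs only this step.

The step fails if the source has no energy at the chosen frequencies. Later work on compressive blind deconvolution also assumes that this does not happen [3]. Yet the excluded null set contains bandpass and harmonic signals. For such sources, the sensors must listen at the same active frequencies without knowing where these are and without consulting each other. We determine the cost of this coordination. For odd prime $N$ and a fixed error probability, the total number of measurements is as follows. A source is admissible if it distinguishes all $K$-sparse filters.

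| Sources | Sensing matrices | Measurements |
|---|---|---|
| almost all | fixed | at most $4K+2$ [1] |
| all admissible | fixed | more than $2(N-2K)$ |
| all admissible | random, independent | $\Theta(\sqrt{KN})$ |
| all admissible | random, common seed | $\Theta(K\log(N/K))$ |

The second row is elementary. Our main result gives the last two rows and interpolates between them.

The question is related to simultaneous message protocols, where private coins can force a square-root cost [4, 5]. The closest result we know is due to Gavinsky, Kempe and de Wolf [6]. Their referee must report the same coordinate of two inputs, and their bound multiplies two per-coordinate quantities, as ours does. Goldwasser et al. [7] show, by repeatedly deleting coordinates, that a small sketch cannot reproducibly find the same nonzero entry of a vector. With common randomness, nonzero entries can be found by subsampling at geometric rates [8], and the optimal number of bits is known [9]. Trade-offs in the number of common bits appear in distribution testing [10].

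The lower bounds just cited count bits, and those of [6]–[9] concern the task of outputting coordinates. Here a measurement is a real number of unlimited precision. Moreover, a decoder might find the filter without learning any Fourier coefficient, for instance by matching time samples. The main work is to show that neither freedom helps by more than a constant factor.

Section 2 describes the model. Section 3 states the main result and proves the lower bounds. Section 4 gives matching sensing schemes. Section 5 treats the estimation of a single delay.

## 2. The Correlation Model

Throughout, $N$ is an odd prime, $n=(N-1)/2$, $[n]=\{1,\dots,n\}$ and $1\le K\le n$. The DFT of $x\in\mathbb R^N$ is $X[k]=\sum_t x[t]\omega^{-kt}$, where $\omega=e^{2\pi i/N}$. The *active frequencies* of $x$ form the set
$$\Omega(x)=\{k\in[n]:X[k]\ne0\}.$$
Let $E_k$ be the plane of real sinusoids of frequency $k$, and $\Pi_k$ the orthogonal projector onto it. For a *band* $B\subseteq[n]$, put $E_B=\bigoplus_{k\in B}E_k$ and $\Pi_B=\sum_{k\in B}\Pi_k$. We write $S$ for the cyclic shift and $\delta_\tau$ for the unit impulse at $\tau$. A filter $h\in\mathbb R^N$ is $K$-sparse if $1\le\|h\|_0\le K$.

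**Definition 1 (Correlation Model).** The sensors observe $x_1\in\mathbb R^N$ and $x_2=h\circledast x_1$, where $h$ is $K$-sparse. The source $x_1$ is *admissible* if $|\Omega(x_1)|\ge K$.

We use the uncertainty principle for prime lengths [11]: the DFT of a nonzero vector with at most $r$ nonzero entries has at most $r-1$ zeros. By conjugate symmetry, a $K$-sparse filter is therefore determined by its DFT at any $K$ frequencies in $[n]$.

Conversely, if $|\Omega(x_1)|<K$, the map $g\mapsto g\circledast x_1$ has rank below $2K$. It then annihilates a nonzero difference of two $K$-sparse filters. So the admissible sources are exactly those that distinguish all $K$-sparse filters when both signals are known in full.

Sensor $i$ sends $A_ix_i$, where $A_i\in\mathbb R^{M_i\times N}$ and $1\le M_i\le N$. Fixed matrices save very little. If $M_i\le N-2K$, the kernel of $A_i$ has dimension at least $2K$, so a generic vector $v$ in it is admissible. The source–filter pair $(v,2\delta_0)$ is then confused with $(2v,\delta_0)$ if $i=1$, and with $(v,\delta_0)$ if $i=2$. We therefore randomize the matrices and keep the signals arbitrary.

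**Definition 2 (Achievability with $b$ Common Bits).** Let $b\in\{0,1,\dots,\infty\}$ and $0<\varepsilon<1$. A scheme has independent seeds $\sigma_0,\sigma_1,\sigma_2$, where $\sigma_0$ takes at most $2^b$ values and is unrestricted if $b=\infty$. The matrix $A_i$ is a function of $(\sigma_0,\sigma_i)$. The decoder sees all seeds, $A_1x_1$ and $A_2x_2$. All maps are measurable. The pair $(M_1,M_2)$ is *achievable* if some scheme outputs $h$ with probability at least $1-\varepsilon$, for every fixed admissible $x_1$ and every fixed $K$-sparse $h$.

## 3. Bounds

Write $m=\min\{M_1,M_2\}$ and $M=\max\{M_1,M_2\}$. The following is our main result.

**Proposition 1.** *There are constants $c,C>0$, depending only on $\varepsilon$, with the following properties for every odd prime $N$ and $1\le K\le(N-1)/2$.*

1. *For every $b$, the least achievable $M_1+M_2$ lies between $c$ and $C$ times*
$$\sqrt{KN/2^b}+K\ln(N/K).$$
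2. *For $b=0$, the condition $M_1M_2\ge cKN$ is necessary for achievability, and $M_1M_2\ge CKN$ is sufficient.*
3. *For $b=\infty$, the condition $m\ln(eM/m)\ge cK\ln(N/K)$ is necessary, and $m\ln(eM/m)\ge CK\ln(N/K)$ is sufficient.*

This section proves necessity, and Section 4 proves sufficiency.

### 3.1 Relations Between the Sensors

Fix a band $\Omega$. Let $U_i$ be the row space of $A_i\Pi_\Omega$, and let $r_i(\Omega)=\dim U_i$. Define
$$\rho_\tau(\Omega)=\dim(U_1\cap S^{-\tau}U_2),\qquad \bar\rho(\Omega)=\frac1N\sum_{\tau=0}^{N-1}\rho_\tau(\Omega).$$
Thus $\rho_\tau$ counts the independent functionals of a source in $E_\Omega$ that both sensors measure when $h=\delta_\tau$. Exact recovery requires at least $K$ of them.

**Lemma 1.** *For a scheme as in Definition 2, every $\tau$ and every $\Omega$ with $|\Omega|\ge K$,*
$$\mathbb P\{\rho_\tau(\Omega)\ge K\}\ge1-\varepsilon.$$
*In particular, $m\ge K$ and $\mathbb E\bar\rho(\Omega)\ge(1-\varepsilon)K$.*

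**Proof.** Choose a set $T$ of $K$ tap positions containing $\tau$. Fix seeds for which $\rho_\tau<K$. The polynomial map
$$F(x,h)=(A_1x,\ A_2(h\circledast x)),\qquad (x,h)\in E_\Omega\times\mathbb R^T,$$
takes values in a space of dimension $r_1+r_2$. The linear map $F(\cdot,\delta_\tau)$ has rank $d=r_1+r_2-\rho_\tau$. Choose a $d$-dimensional subspace $V\subseteq E_\Omega$ on which it is injective. Then $F(\cdot,h)$ is injective on $V$ for all $h$ outside the zero set $\mathcal Z$ of a nonzero polynomial.

Let $G$ be the set of correctly decoded pairs with $h\notin\mathcal Z$. Within each slice $(x_0+V)\times\mathbb R^T$, the map $F$ is injective on $G$, since its value determines $h$ and then $x$. The slice has dimension $d+K>r_1+r_2$.

On an open subset of the slice of full measure, the derivative of $F$ has constant rank. There $F$ is locally, in smooth coordinates, a projection with fibers of positive dimension. By Fubini's theorem, a measurable set meeting each fiber at most once is null. Hence $G$ is null in every slice, and so in $E_\Omega\times\mathbb R^T$.

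Now draw $(x,h)$ from the standard Gaussian law on this space, independently of the seeds. The source is almost surely admissible. The success probability is therefore at least $1-\varepsilon$, and we have shown that it is at most $\mathbb P\{\rho_\tau\ge K\}$. ∎

We bound $\bar\rho$ by reweighting the frequencies. For $u\in\mathbb R^\Omega$, let $W=\sum_{k\in\Omega}e^{u_k/2}\Pi_k$. Given a matrix $A$, let $P$ be the orthogonal projector onto the row space of $AW$, and put
$$\ell_k(A,u)=\operatorname{tr}(P\Pi_k).$$
Then $0\le\ell_k\le2$ and $\sum_k\ell_k=\operatorname{rank}A\Pi_\Omega$. Write $P_i$ for the projector belonging to $A_i$, and set $t_\tau=\operatorname{tr}(P_1S^{-\tau}P_2S^\tau)$.

**Lemma 2.** *For every $u\in\mathbb R^\Omega$,*
$$\bar\rho(\Omega)\le\frac1N\sum_\tau t_\tau=\frac12\sum_{k\in\Omega}\ell_k(A_1,u)\,\ell_k(A_2,u).$$

**Proof.** The number $t_\tau$ is the sum of the squared cosines of the principal angles between $WU_1$ and $S^{-\tau}WU_2$. Since $W$ commutes with $S$ and is invertible on $E_\Omega$, exactly $\rho_\tau$ of these cosines equal one. This gives the inequality.

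The average of $S^{-\tau}P_2S^\tau$ is a real symmetric circulant matrix, so it acts as a scalar on each $E_k$. Taking the trace on $E_k$ shows that this scalar is $\ell_k(A_2,u)/2$. ∎

The next lemma supplies weights that make the $\ell_k$ small. It is an averaged version of the scaling argument of Barthe [12] and Forster [13].

**Lemma 3.** *Let $\nu$ be a finite measure on matrices with $N$ columns, and let $f(J)=\int\operatorname{rank}(A\Pi_J)\,d\nu$. Suppose that $\beta\in\mathbb R^\Omega$ satisfies*
$$f(\Omega)-f(\Omega\setminus J)<\sum_{k\in J}\beta_k\quad\text{for all nonempty }J\subseteq\Omega.\tag{1}$$
*Then some $u$ satisfies $\int\ell_k(A,u)\,d\nu\le\beta_k$ for all $k\in\Omega$.*

**Proof.** Use an orthonormal basis of $E_\Omega$ with two vectors in each $E_k$. In this basis, let $Q$ have orthonormal rows spanning the row space of $A\Pi_\Omega$. Put $\Phi_A(u)=\ln\det(QW^2Q^T)$, with the empty determinant equal to one. Then $\Phi_A(0)=0$, and differentiation gives $\partial_k\Phi_A=\ell_k(A,u)\in[0,2]$. Hence
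$$\Psi(u)=\int\Phi_A(u)\,d\nu-\sum_k\beta_ku_k$$
is differentiable and Lipschitz.

Take $u\le0$ with $u\ne0$, and let $J_y=\{k:u_k<-y\}$. Select a basis among the columns of $Q$ greedily, in order of decreasing $u_k$. The number of selected columns with frequency in $J_y$ is
$$d_A(y)=\operatorname{rank}A\Pi_\Omega-\operatorname{rank}A\Pi_{\Omega\setminus J_y}.$$
Keeping only this basis in the Cauchy–Binet expansion gives
$$\liminf_{t\to\infty}\Phi_A(tu)/t\ge-\int_0^\infty d_A(y)\,dy.$$
Since $|\Phi_A(tu)/t|\le2\|u\|_1$, Fatou's lemma and (1) yield
$$\liminf_{t\to\infty}\frac{\Psi(tu)}t\ge\int_0^\infty\Big(\sum_{k\in J_y}\beta_k-f(\Omega)+f(\Omega\setminus J_y)\Big)dy>0.$$
The function $\Psi$ is Lipschitz and the set of directions is compact, so $\Psi(u)\to\infty$ as $\|u\|\to\infty$ within the orthant $u\le0$. It therefore has a minimizer there. Every coordinate may be decreased without leaving the orthant, so $\partial_k\Psi\le0$ at the minimizer. This is the claim. ∎

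### 3.2 Limited Common Randomness

With few common bits, there is a band on which sensor 1 favors no frequency, whatever the value of the common seed.

**Proposition 2.** *If $b<\infty$, every achievable pair satisfies*
$$2^bM_1M_2\ge(1-\varepsilon)K(N-2K+1).$$

**Proof.** Let $\nu$ be the sum of the conditional laws of $A_1$ over the values of $\sigma_0$, and define $f$ as in Lemma 3. Then $f([n])\le2^bM_1$. Fix $\lambda>2^bM_1/(n-K+1)$.

Start with $\Omega=[n]$. While some nonempty $J\subseteq\Omega$ satisfies $f(\Omega)-f(\Omega\setminus J)\ge\lambda|J|$, delete it. At most $f([n])/\lambda<n-K+1$ frequencies are deleted in all. The final band thus has $|\Omega|\ge K$ and satisfies (1) with $\beta_k=\lambda$.

Lemma 3 gives a nonrandom $u$ such that $\mathbb E[\ell_k(A_1,u)\mid\sigma_0]\le\lambda$ for all $k\in\Omega$. Given $\sigma_0$, the two matrices are independent. Lemma 2 therefore gives
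$$\mathbb E\bar\rho(\Omega)\le\frac1N\sum_\tau\mathbb Et_\tau\le\frac\lambda2\sum_k\mathbb E\ell_k(A_2,u)\le\frac{\lambda M_2}2.\tag{2}$$
Apply Lemma 1, let $\lambda$ decrease to its lower limit, and use $2(n-K+1)=N-2K+1$. ∎

### 3.3 Unlimited Common Randomness

A common seed lets the sensors favor the same frequencies, but they still do not know how many frequencies are active. We show that one pair of small matrices cannot serve all these scales. The proof uses the Shapley value of a rank function, and an integration in the spirit of the area theorem for erasure channels [14].

**Proposition 3.** *For every $b\le\infty$, every achievable pair satisfies*
$$2m\ln\frac{eM}m\ge(1-\varepsilon)K\ln\frac{N+1}{2K}.$$

**Proof.** The bound in Lemma 2 is symmetric, so assume $M_1=m$. Put $\theta=m/M$ and $\kappa=2+2\theta$. Fix the matrices for now. The function $f=r_1+\theta r_2$ is submodular, its one-element increments lie in $[0,\kappa]$, and $f([n])\le2m$.

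Give the frequencies independent labels $\xi_k$, uniform on $[0,1]$, and let $\Omega_p=\{k:\xi_k\le p\}$. Define
$$D_k(p)=f(\Omega_p\cup\{k\})-f(\Omega_p\setminus\{k\}),\qquad g_k=D_k(\xi_k),\qquad Z_k=\int_0^1D_k(p)\,dp.$$
The function $D_k$ does not depend on $\xi_k$, so $\mathbb EZ_k=\mathbb Eg_k$. The $g_k$ are the increments of $f$ when the frequencies are added in label order. Hence
$$\sum_k\mathbb EZ_k=f([n])\le2m.\tag{3}$$

Fix $0<p<1$. For $J\subseteq\Omega_p$, we have
$$\sum_{k\in J}g_k\ge f(\Omega_p)-f(\Omega_p\setminus J).$$
Indeed, adding all of $\Omega_p\setminus J$ first can only reduce the increments belonging to $J$, and the reduced increments telescope. The same inequality then holds for $\phi_k=\mathbb E[g_k\mid\Omega_p]$.

Apply Lemma 3 on $\Omega_p$, with mass $1$ at $A_1$ and mass $\theta$ at $A_2$. For every $\eta>0$, it gives weights with $\ell_k(A_1,u)+\theta\ell_k(A_2,u)\le\phi_k+\eta$. Introduce the convex nondecreasing function
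$$\psi(v)=\max_{0\le y\le2}\frac{y(v-\theta y)}2=\begin{cases}v^2/(8\theta),&0\le v\le4\theta,\\ v-2\theta,&v\ge4\theta.\end{cases}$$
Lemma 2, followed by $\eta\downarrow0$, shows that $\bar\rho(\Omega_p)\le\sum_{k\in\Omega_p}\psi(\phi_k)$.

Condition on $k\in\Omega_p$ and on the other labels. Then $\xi_k$ is uniform on $[0,p]$, so the conditional mean of $g_k$ is at most $\min\{\kappa,Z_k/p\}$. By Jensen's inequality and the independence of $Z_k$ and $\xi_k$,
$$\mathbb E\bar\rho(\Omega_p)\le p\sum_k\mathbb E\,\psi(\min\{\kappa,Z_k/p\}).$$
For $Z\ge0$, the substitution $v=Z/p$ gives
$$\int_0^\infty\psi(\min\{\kappa,Z/p\})\,dp=Z\Big(\frac{\psi(\kappa)}\kappa+\int_0^\kappa\frac{\psi(v)}{v^2}dv\Big)=Z\Big(1+\ln\frac{1+\theta}{2\theta}\Big).$$
The last factor is at most $\ln(e/\theta)$. With (3), we obtain for every pair of matrices
$$\int_0^1\mathbb E\bar\rho(\Omega_p)\,\frac{dp}p\le2m\ln\frac{eM}m.\tag{4}$$

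Now average (4) over the seeds. By Lemma 1, the left side becomes at least
$$(1-\varepsilon)K\sum_{j=K}^n\int_0^1\binom nj p^{j-1}(1-p)^{n-j}dp=(1-\varepsilon)K\sum_{j=K}^n\frac1j.$$
The last sum is at least $\ln\frac{n+1}K=\ln\frac{N+1}{2K}$. ∎

Combining Propositions 2 and 3 with $m\ge K$ gives
$$M_1M_2\ge\frac{1-\varepsilon}3\cdot\frac{KN}{2^b},\qquad m\ln\frac{eM}m\ge\frac{1-\varepsilon}3K\ln\frac NK.$$
Also $M_1+M_2\ge2\sqrt{M_1M_2}$ and $M\ge m\ln(eM/m)$. This proves all the necessary conditions in Proposition 1. The proofs remain valid if the decoder is told the active frequencies and the tap positions.

## 4. Distributed Sensing Algorithm

The decoder collects frequencies at which it knows both $X_1[k]\ne0$ and $X_2[k]$. Once it has $K$ of them, the ratios determine $h$, which it finds by trying the $\binom NK$ supports. Otherwise it declares failure.

The sensors use two standard kinds of measurement. All Gaussian vectors below are private, independent and standard.

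- A *probe* of a band $B$ with capacity $q\ge1$ consists of $4\lfloor q\rfloor$ cyclically consecutive samples of $\Pi_Bx_i$ and one Gaussian measurement of $\Pi_Bx_i$.
- A *tag* of $B$ consists of $2K$ Gaussian measurements of $\Pi_Bx_i$.

**Lemma 4.** *For fixed signals and a fixed band, the following hold almost surely. A probe reveals $\Pi_Bx_i$ if $|B\cap\Omega(x_i)|\le q$, and otherwise the decoder detects the overflow. A tag reveals $\Pi_Bx_i$ if the decoder knows the other signal on $B$.*

**Proof.** The difference of two vectors of $E_B$ with at most $q$ active frequencies each is a sum of at most $4\lfloor q\rfloor$ complex exponentials. By the Vandermonde determinant, at most one such vector fits the samples. The annihilating filter method [15] finds it if it exists. A false candidate almost surely fails the Gaussian check.

For a tag at sensor 2, the candidates $h'\circledast\Pi_Bx_1$, with $h'$ $K$-sparse, form a semialgebraic set of dimension at most $K$. At sensor 1, the candidates are the $x'\in E_B$ satisfying $h'\circledast x'=\Pi_Bx_2$ for some $K$-sparse $h'$. Convolution with $h'$ has a kernel of dimension at most $K-1$, by the uncertainty principle. So these candidates form a semialgebraic set of dimension at most $2K-1$.

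Each false candidate fits the tag only for a subspace of $2K\times N$ matrices of codimension $2K$. The union of these subspaces has positive codimension and is therefore null. ∎

Write $\Omega=\Omega(x_1)$, and note that $\Omega(x_2)\subseteq\Omega$. Put $s=\max\{K,\ln(6/\varepsilon)\}$. We use two Chernoff bounds for a binomial variable $Y$. If $\mathbb EY\ge\mu$, then $\mathbb P\{Y<\mu/2\}\le e^{-\mu/8}$. If $\mathbb EY\le\mu$, then $\mathbb P\{Y>2\mu\}\le e^{-\mu/3}$.

**Lemma 5.** *Let $B$ be known to both sensors. Let $0<\mu_1,\mu_2\le a$ and $\mu_1\mu_2\ge64sa$. Using private randomness and at most $9\mu_i$ measurements at sensor $i$, the filter can be recovered with probability at least $1-\varepsilon/2$ whenever $a/8\le|B\cap\Omega|\le a$.*

**Proof.** Sensor $i$ forms $B_i$ by keeping each element of $B$ independently with probability $\mu_i/a$. It probes $B_i$ with capacity $2\mu_i$. The hypotheses imply $\mu_i\ge64s$. So the probe costs at most $9\mu_i$ and overflows with probability at most $e^{-s}$.

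The mean of $|B_1\cap B_2\cap\Omega|$ is at least $\mu_1\mu_2/(8a)\ge8s$. This set therefore has fewer than $K$ elements with probability at most $e^{-s}$. Finally, $3e^{-s}\le\varepsilon/2$. ∎

Since $|\Omega|$ is unknown, the sensors cover geometrically spaced scales, as in [8].

**Proposition 4.** *Assume $s\le N$.*

1. *For finite $b$, it suffices that each sensor takes $O\big(\sqrt{sN/(\varepsilon2^b)}+s\ln(eN/s)\big)$ measurements, with an absolute implied constant.*
2. *For $b=0$, a pair is achievable if $M_1M_2\ge2\cdot10^4\,sN$.*
3. *For $b=\infty$, a pair is achievable if $m\ln(eM/m)\ge400\,s\ln(eN/s)$.*

**Proof.** *Part 1.* Both sensors probe $[n]$ with capacity $64s$, which handles $|\Omega|\le64s$. Let $R=2^b$ and $a_j=n2^{-j}$. For each $j\ge0$ with $a_j\ge64s$, put
$$v_j=\min\Big\{a_j,\ 64s+\frac{64(j+1)a_j}{\varepsilon R}\Big\}.$$
Say that $\Omega$ has level $j$ if $a_j/2<|\Omega|\le a_j$. Call a band $B$ good for such an $\Omega$ if $v_j/4\le|B\cap\Omega|\le2v_j$.

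We claim that there are bands $B_{j,1},\dots,B_{j,R}$ such that, for every $\Omega$ of level $j$, fewer than $\varepsilon R/2$ of them are bad. This is the usual probabilistic construction of a sampler [16].

If $v_j=a_j$, take every band to be $[n]$. Otherwise draw the bands independently, keeping each frequency with probability $v_j/a_j$. For a given $\Omega$, each band is bad with probability at most $2e^{-v_j/16}$. With $t=\lceil\varepsilon R/2\rceil$, the probability of at least $t$ bad bands is at most
$$\binom Rt(2e^{-v_j/16})^t\le\Big(\frac{4e}\varepsilon e^{-v_j/16}\Big)^t\le e^{-tv_j/32}<e^{-(j+1)a_j}.$$
Here we used $e^{v_j/32}\ge e^{2s}\ge4e/\varepsilon$. There are at most $(en/a_j)^{a_j}\le e^{(j+1)a_j}$ sets of level $j$, so a union bound proves the claim.

Fix these bands, and let the common seed be uniform on $\{1,\dots,R\}$. For every $j$, apply Lemma 5 to $B_{j,\sigma_0}$ with $a=2v_j$ and $\mu_1=\mu_2=8\sqrt{sa}\le a$. At the true level the band is bad with probability below $\varepsilon/2$, so the total error is at most $\varepsilon$.

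Level $j$ costs $O\big(s+\sqrt{s(j+1)a_j/(\varepsilon R)}\big)$ measurements. There are $O(\ln(eN/s))$ levels, and $\sum_j\sqrt{(j+1)2^{-j}}$ converges. This gives the stated count. A sensor whose count exceeds $N$ sends its whole signal instead.

*Part 2.* Now let $a_j=n4^{-j}$. For every $j\ge0$ with $a_j\ge M/25$, apply Lemma 5 with
$$B=[n],\qquad a=a_j,\qquad\mu_i=2^{-j}M_i/25.$$
We have $\mu_i\le a_j$ and $\mu_1\mu_2\ge32sN4^{-j}\ge64sa_j$. These levels handle $|\Omega|\ge M/25$ and cost sensor $i$ at most $18M_i/25$.

To handle smaller sets, the sensor with budget $M$ probes $[n]$ with capacity $M/25$, and the other sensor tags $[n]$. Since $M\le N$, we have $m\ge2\cdot10^4s$. Each addition therefore uses at most one fifth of that sensor's budget.

*Part 3.* The function $y\mapsto y\ln(eN/y)$ increases on $(0,N]$. As $M\le N$, the hypothesis gives first $m\ge s$ and then $m\ge400s$. Put
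$$\gamma=eM/m,\qquad L=\lfloor m/(200s)\rfloor\ge m/(400s).$$
Then $\gamma^L\ge eN/s$.

For $0\le j<L$, use the common seed to draw a band $B_j$ that keeps each frequency with probability $\gamma^{-j}$. The sensor with budget $M$ probes each $B_j$ with capacity $16s\gamma$, at total cost at most $65s\gamma L\le M$. The other sensor tags each $B_j$, at cost $2KL\le m$.

Let $j\ge0$ be least with $|\Omega|\le8s\gamma^{j+1}$, so that $j<L$. If $j=0$, the band $B_0=[n]$ succeeds. Otherwise $|B_j\cap\Omega|$ has mean in $(8s,8s\gamma]$. It lies in $[4s,16s\gamma]$ except with probability at most $2e^{-s}\le\varepsilon$, and Lemma 4 applies. ∎

This completes the proof of Proposition 1. Indeed, $K\le s\le K\ln(6/\varepsilon)$ and $N/K>2$. For the total count with $b=\infty$, use part 1 with $\lceil\log_2N\rceil$ bits. If $s>N$, then $N<\ln(6/\varepsilon)$. In that case sending both signals has bounded cost, and a large $C$ makes the sufficient conditions in parts 2 and 3 vacuous.

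## 5. Application

In the idealized binaural setting of [1], one hearing aid receives a delayed copy of the other's signal, and localization needs only the delay. Let $x_2=\alpha S^\tau x_1$, where $x_1$ is nonconstant, $\alpha\ne0$, and $\tau$ may be any of the $N$ cyclic delays. Lemma 1 does not apply, because the gain $\alpha$ need not be recovered. The square-root bound survives this relaxation, while the logarithmic bound does not.

**Proposition 5.** *Suppose that $\tau$ must be found with probability at least $1-\varepsilon$ for each such pair.*

1. *With $b<\infty$ common bits, even if $\alpha=1$ is known,*
$$1-\varepsilon\le\frac1N+\sqrt{\frac{2^bM_1M_2}{N-1}}.$$
2. *With unlimited common randomness, $M_1=4$ and $M_2=2$ suffice.*

**Proof.** *Part 1.* Construct $\Omega$ and $u$ as in the proof of Proposition 2, with $K=1$. Neither this construction nor (2) uses the decoder. Let $x_1=Wz$ with $z$ standard Gaussian, and let $\tau$ be uniform.

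Given the seeds and $\tau$, the two messages are jointly Gaussian, and their marginal laws do not depend on $\tau$. Their canonical correlations $\varrho_j$ are the cosines from Lemma 2, so $\sum_j\varrho_j^2=t_\tau$. The squared Hellinger affinity between the joint law and the product of the marginals is
$$\prod_j\frac{(1-\varrho_j^2)^{1/2}}{1-\varrho_j^2/4}\ge\prod_j(1-\varrho_j^2)\ge1-t_\tau.$$
Their total variation distance is therefore at most $\sqrt{t_\tau}$. Under the product law, any decoder is correct with probability at most $1/N$. By Jensen's inequality and (2), the true success probability is at most $1/N+\sqrt{\lambda M_2/2}$. Let $\lambda\downarrow2^bM_1/n$.

*Part 2.* We isolate one frequency by random weights, following the idea of [17]. Put $\Delta=\ln(10N^2)$. From the common seed, draw $\ln w_1,\dots,\ln w_n$ independently and uniformly on $[0,n^2\Delta/\varepsilon]$. The sensors send the real and imaginary parts of
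$$z_1=\sum_{k\in[n]}w_kX_1[k],\qquad z_1'=\sum_{k\in[n]}w_k\omega^kX_1[k],\qquad z_2=\sum_{k\in[n]}w_kX_2[k].$$
For two active frequencies, the values $\ln|w_kX_1[k]|$ are within $\Delta$ of each other with probability at most $2\varepsilon/n^2$. So, with probability at least $1-\varepsilon$, one frequency $k^*$ dominates each other frequency by a factor $10N^2$. Each sum then equals its $k^*$-th term up to a relative error of at most $1/(20N)$.

The phases of $z_1'/z_1$ and $z_2/z_1$ consequently differ by less than $\pi/(2N)$ from those of $\omega^{k^*}$ and $\alpha\omega^{-k^*\tau}$. The $2N$ points $\pm\omega^j$ are distinct, with angular spacing $\pi/N$. Rounding reveals $k^*$ and $k^*\tau\bmod N$, and hence $\tau$. ∎

For fixed $\varepsilon$ and large prime $N$, Propositions 4 and 5 show that the delay costs $\Theta(\sqrt N)$ measurements with independent sensors, and at most six with a common seed. The six-measurement scheme needs a very large dynamic range. It shows that, for $K=1$, the logarithm in Proposition 1 is the cost of recovering the gain exactly.

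## 6. Conclusions

For odd prime lengths, we have determined up to constants how many noiseless linear measurements identify a sparse filter for every admissible source, at a fixed error probability. Independently randomized sensors need order $\sqrt{KN}$. Sharing $b$ bits divides this by $2^{b/2}$, until order $K\log(N/K)$ is reached. The bounds assume that the signals do not depend on the seeds, and our decoder runs in polynomial time only for fixed $K$. Composite lengths, stability under noise and sharp constants remain open.
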